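# When Can Online Gaussian Process Regression Escape the Sample Complexity Bottleneck?

Claude

*Autonomous unpublished manuscript*

**Abstract.** One would like the memory of an online Gaussian process to depend on the required accuracy and not on the sample size $t$. We determine when this is possible. We require the predictive distribution to stay within a small fixed Hellinger distance of the exact one, at all times and for every input stream in $[0,1)^p$. For a Matérn kernel of smoothness $\nu$, bounded memory suffices **if and only if $p=1$, or $p=2$ and $\nu\le 1/2$**. In every other case the optimal memory has exact order $t^{(p-1)/(2\nu+p-1)}$, with no logarithmic factor. This is polynomially below the worst-case effective dimension, which governs existing guarantees for arbitrary inputs. For the Gaussian kernel, bounded memory suffices if and only if $p=1$. The upper bounds are attained by deterministic one-pass algorithms that do not know the horizon (Theorems 1 and 2). The lower bound covers every method that summarizes past responses by bits and real linear statistics (Theorem 3).

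## 1 Introduction

The posterior of a Gaussian process (GP) involves every past sample, so a GP run on a stream must compress. Koppel, Pradhan and Rajawat (2020) proposed to fix a Hellinger error budget and let the dictionary of stored points find its own size. They argue that the dictionary then stays bounded and that successive predictive distributions become close to each other. This leaves open the question that motivates their method: can bounded memory keep the predictions close to those of the *exact* GP?

At any single time a finite table of predictions is enough. The difficulty is that details which are useless now may become valuable later. Suppose a robot surveys a surface and later returns along a slightly displaced route. Differences between the two surveys reveal the normal derivative of the field, which affects distant predictions. To form these differences, the robot must have remembered the first survey in detail.

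We show that this example determines the memory of online GP regression. Our contributions are to:

- give one-pass algorithms that track the exact predictive distribution to any prescribed accuracy on every input stream (Section 3, Theorem 1);
- prove that their dictionaries are bounded if $p=1$ or $\nu+p/2\le3/2$, and have size $O(t^{(p-1)/(2\nu+p-1)})$ otherwise (Theorem 2);
- prove a matching lower bound, and show that the Gaussian kernel needs unbounded memory when $p\ge2$ (Theorem 3).

**Table 1.** Guarantees for sparse GPs with Matérn kernels.

| Reference | Inputs | Revisits data | Comparison with the exact GP | Model order |
|---|---|---|---|---|
| Burt et al. (2020) | i.i.d. | yes | KL divergence | polynomial in $t$ |
| Calandriello et al. (2019) | arbitrary | yes | variance ratios | $t^{p/(2\nu+p)}$, up to logarithms |
| Ohn (2026) | i.i.d., known eigenfunctions | no | order of regret | effective dimension |
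| Koppel et al. (2020) | i.i.d. | no | none (stationarity) | bounded |
| This paper | arbitrary | no | predictive Hellinger distance | bounded or $t^{(p-1)/(2\nu+p-1)}$; optimal |

**Context.** Streaming sparse GPs go back to Csató and Opper (2002) and were put in variational form by Bui et al. (2017). Pescador-Barrios et al. (2025) adapt the model size and bound the error of one update, apart from a term inherited from earlier updates. The guarantees in Table 1 use different criteria. None determines the memory needed to track predictions to a fixed accuracy.

Our upper bound rests on a screening property: certain observations make others redundant, whatever is observed later. Stein (2002, 2011) studies screening for configurations that shrink to the prediction site, and his examples show the role of derivative information. Here screening must hold uniformly over all designs.

Several tools are borrowed. Storing interpolation statistics online is the device of Stanton et al. (2021). Lemma 3 is a quantitative relative of the spectral synthesis theorems of Hedberg and Netrusov (Adams and Hedberg 1996). Its proof uses square sums of local polynomial errors in the manner of Dorronsoro (1985), and the paraproduct of Bony (1981). The threshold $3/2$, and the use of Rolle's theorem to reach it, are familiar from work on the map $g\mapsto|g|$ in Sobolev spaces (Bourdaud and Meyer 1991; Savaré 1996). Lemma 2 is in the spirit of Yomdin (1984). The lower bound adapts the quantized Fisher information method of Barnes et al. (2020).

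## 2 Gaussian Process Regression

Let $\mathcal X=[0,1)^p$ and $y_t=f(x_t)+\xi_t$, where $f\sim\mathrm{GP}(0,\kappa)$ and the $\xi_t$ are independent centered Gaussians. We rescale so that the noise variance is $1$. A *stream* is any deterministic sequence $x_1,x_2,\ldots$ in $\mathcal X$. Random inputs independent of $(f,\xi)$ are covered by conditioning.

The Matérn kernel has spectral density proportional to $(c^2+|\omega|^2)^{-s}$. For this kernel we write
$$s=\nu+p/2,\qquad k=\lceil s-3/2\rceil,\qquad\text{so that}\quad k\ge0,\quad \tfrac12<s-k\le\tfrac32 .$$

Let $\mathcal H$ be the reproducing kernel Hilbert space, with norm $\|\cdot\|$, and let $\phi_x=\kappa(x,\cdot)$. For a set $\mathcal R$ of sample indices put
$$\mathcal L(a)=\Big\|\phi_x-\sum_{i\in\mathcal R}a_i\phi_{x_i}\Big\|^2+|a|^2,\qquad \mathcal E_{\mathcal R}(g)=\|g\|^2+\sum_{i\in\mathcal R}g(x_i)^2 .$$
Thus $\mathcal L(a)$ is the mean square error of $\sum a_iy_i$ as a predictor of $f(x)$. The posterior variance given these samples has the standard representations
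$$v_{\mathcal R}(x)=\min_a\mathcal L(a)=\max_{g\in\mathcal H}\{2g(x)-\mathcal E_{\mathcal R}(g)\}.\tag{1}$$
The maximizer satisfies $\mathcal E_{\mathcal R}(g)=g(x)=v_{\mathcal R}(x)\le\kappa(x,x)$.

Given the first $t$ samples, the exact predictive distribution at $x$ is $\rho_t(x)=\mathcal N(\mu_t(x),v_t(x)+1)$. We use the Hellinger distance $d_H^2(\rho,\rho')=1-\int\sqrt{d\rho\,d\rho'}$.

**Definition 1.** A method with predictions $\hat\rho_t(x)$ is *$\epsilon$-consistent* if $\mathbb E\,d_H^2(\hat\rho_t(x),\rho_t(x))\le\epsilon^2$ for every stream, every $t$ and every $x\in\mathcal X$.

**Definition 2.** A method, possibly randomized, has *size* at most $m$ at time $t$ if its later predictions depend on $y_1,\dots,y_t$ only through $B$ bits and $M$ real numbers, with $B+M\le m$. The bits are arbitrary functions of the first $t$ samples and the random seed. The real numbers are linear forms in $y_1,\dots,y_t$, whose coefficients may depend on $x_1,\dots,x_t$, the bits and the seed.

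We write $M^\star(t,\epsilon)$ for the least $m$ such that some $\epsilon$-consistent method has size at most $m$ at all times up to $t$, on all streams.

A method that keeps $M$ past samples, selected by any rule, has size $O(M\log t)$. Definition 2 charges nothing for remembering inputs, which strengthens the lower bound. Our algorithms do not need this freedom.

## 3 Online Gaussian Processes

Both algorithms discard some samples and *retain* the others. Let $\mathcal R$ index the retained samples. For $i\in\mathcal R$, the value $f(x_i)$ is modelled by a polynomial interpolant $\ell_i^\top f(D)$, where $D$ is a dictionary of $M_t$ nodes. Retained samples are not stored. With $\mathbf A=\sum_{\mathcal R}\ell_i\ell_i^\top$ and $\mathbf c=\sum_{\mathcal R}y_i\ell_i$, the prediction is $\mathcal N(\hat\mu_t(x),\hat v_t(x)+1)$, where
$$\hat\mu_t(x)=\mathbf k_D(x)^\top(\mathbf I+\mathbf A\mathbf K_{DD})^{-1}\mathbf c,\qquad \hat v_t(x)=\kappa(x,x)-\mathbf k_D(x)^\top(\mathbf I+\mathbf A\mathbf K_{DD})^{-1}\mathbf A\,\mathbf k_D(x).\tag{2}$$
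Here $\mathbf K_{DD}$ is the kernel matrix of the nodes and $\mathbf k_D(x)$ lists their covariances with $f(x)$.

### 3.1 Compressing the Stream

The letters $P,Q,q$ denote half-open dyadic subcubes of $\mathcal X$. A cube $Q$ of *level* $l$ has side $r_Q=2^{-l}$. For a Matérn kernel fix $\beta$ with
$$2(k-\nu)<\beta<p-1,$$
which is possible because $s-k>1/2$. Put $K=0$ if $k=0$. Otherwise $K$ is a constant depending only on the kernel, specified in Appendix B.

A cube $Q$ is *full* once $\lceil r_Q^{-2\nu}\rceil$ samples have been assigned to it. Some cubes are also permanently labelled *thick*. Informally, their data are too spread out to lie near a smooth hypersurface. The two tests for a cube $P$ are:

- **(T1)** For some $L$, $P$ contains more than $K(2^Lr_P)^{p-1}$ full cubes of level $L$ that lie in no thick proper subcube of $P$.
- **(T2)** The maximal thick proper subcubes $q$ of $P$ satisfy $\sum(r_q/r_P)^\beta\ge1$.

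Each cube $q$ carries a scaled copy of a fixed node set that is unisolvent for polynomials of degree at most $k+1$. Let $\ell_q(x)$ be its vector of Lagrange weights.

**Algorithm 1** (Matérn kernel, $p\ge2$; integer parameters $J,n_0$). On receiving $(x,y)$:

1. If $x$ lies in at least $J$ thick cubes, discard the sample and end the round.
2. Assign the sample to the largest cube $Q\ni x$ that is not full. Let $q\ni x$ be the cube $n_0$ levels below $Q$. Add the nodes of $q$ to $D$ if $q$ is new, and update $\mathbf A,\mathbf c$ with the weights $\ell_q(x)$.
3. If $Q$ has just become full, visit $Q$ and its ancestors from smallest to largest. Label each one thick if it satisfies (T1) or (T2).

Ancestors of full cubes are full. After each round, every unlabelled cube fails both tests. At the moment a cube is labelled, its unlabelled proper subcubes fail both tests.

On the line, a fixed grid with moving nodes is enough.

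**Algorithm 2** ($p=1$; parameters $L,H$, and also $k$ for the Gaussian kernel). Each interval $q$ of level $L$ stores $\sum x_i^j$ for $j\le2k$ and $\sum y_ix_i^j$ for $j\le k$, summed over its retained samples. These sums determine
$$h_q=\min\Big\{\sum_{i\in\mathcal R,\ x_i\in q}\pi(x_i)^2:\ \pi\text{ monic of degree }k\Big\}.$$

1. Call $q$ *closed* if $h_q\ge H$. A sample is retained unless it falls in a closed interval.
2. To predict, choose for each $q$ a minimizer $\pi$ with $k$ distinct roots in $\bar q$. Interpolate with degree $k$ at these roots and one further point of $q$, and apply (2).

The minimizer is an orthogonal polynomial if $q$ has more than $k$ distinct retained inputs. Otherwise it is chosen to vanish on all of them. The stored sums determine $\mathbf A$ and $\mathbf c$.

### 3.2 Computational Effort

The matrix $\mathbf A$ is block diagonal with blocks of bounded size, so each algorithm stores $O(M_t)$ numbers in total. Steps 1 and 2 of Algorithm 1 follow a path of length $O(\log t)$. Step 3 runs only when a cube fills, and needs one traversal of the stored tree per ancestor. A prediction requires solving a linear system of order $M_t$.

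## 4 Balancing Consistency and Parsimony

We begin with accuracy.

**Theorem 1.** *For every $\epsilon>0$ there are parameters, depending only on $\epsilon$ and the kernel, such that:*

1. *Algorithm 1 is $\epsilon$-consistent, for any Matérn kernel with $p\ge2$;*
2. *Algorithm 2 is $\epsilon$-consistent, for any Matérn or Gaussian kernel with $p=1$.*

*Proof.* See Appendix B.

The main step multiplies the maximizer in (1) by a function with values in $[0,1]$ that vanishes at every discarded input and barely increases the norm. Such a multiplier cannot increase any term $g(x_i)^2$. For this reason, later samples cannot make the discarded ones important again.

**Theorem 2.** *Fix the parameters of the algorithms.*

1. *For Algorithm 2, and for Algorithm 1 with $s\le3/2$, $M_t$ is bounded uniformly over $t$ and over streams.*
2. *For Algorithm 1 in general, $M_t\le Ct^{(p-1)/(2\nu+p-1)}$, with $C$ independent of $t$ and of the stream.*
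3. *If the inputs are i.i.d. with a density bounded away from zero, Algorithm 1 has $\sup_tM_t<\infty$ almost surely.*

*Proof.* See Appendix C.

The growth in part 2 cannot be avoided.

**Theorem 3.** *Let $p\ge2$. For each kernel below there is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$:*

1. *for a Matérn kernel with $s>3/2$, $M^\star(t,\epsilon)\ge c\,t^{(p-1)/(2\nu+p-1)}$ for some $c>0$ and all large $t$;*
2. *for the Gaussian kernel, $M^\star(t,\epsilon)\to\infty$.*

*Proof.* See Appendix D.

Our algorithms have size at most $M_t$, so the three theorems give the classification.

**Corollary 1.** *For every Matérn kernel and every sufficiently small fixed $\epsilon>0$,*
$$M^\star(t,\epsilon)=\begin{cases}O(1)&\text{if }p=1,\text{ or }p=2\text{ and }\nu\le1/2,\\[2pt] \Theta\big(t^{(p-1)/(2\nu+p-1)}\big)&\text{otherwise.}\end{cases}$$
*For the Gaussian kernel and small $\epsilon$, $M^\star(t,\epsilon)$ is bounded in $t$ if and only if $p=1$.*

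The transition in the plane is abrupt. The exponential kernel, $\nu=1/2$, needs only bounded memory, while a slightly smoother kernel needs almost $\sqrt t$.

## 5 Conclusion

The goal set by Koppel et al. (2020) is attainable on all streams in one dimension, and for rough Matérn fields in the plane. For every other Matérn kernel the memory must grow, at a rate strictly below the worst-case effective dimension.

The results concern a fixed accuracy and a correctly specified model, and our constants grow very quickly as $\epsilon\to0$. We have not determined the optimal dependence on $\epsilon$, the growth rate for the Gaussian kernel, or the memory needed when inputs depend on past responses.

## Appendix A. Technical Lemmas

Here the kernel is Matérn, and constants in $\lesssim$ depend only on the kernel and $\beta$. We write $|\nabla^iF|$ for the largest absolute value of a partial derivative of order $i$.

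Let $Q^\circ\subset Q^*$ be the closed cubes concentric with $Q$ of sides $(8p+1)r_Q$ and $(16p+2)r_Q$. Both enlargements preserve inclusions. Put $|F|_{i,Q}=\sup_{Q^*}|\nabla^iF|$.

Choose smooth $\chi_Q:\mathbb R^p\to[0,1]$, equal to $1$ on $Q^\circ$ and supported in $Q^*$, with $|\nabla^i\chi_Q|\lesssim r_Q^{-i}$. The *cutoff* of a family of cubes of one level is $1-\prod(1-\chi_Q)$. It obeys the same derivative bounds, since the $Q^*$ have bounded overlap.

We work with $\mathcal H=H^s(\mathbb R^p)$, where $\|g\|=\|\Lambda g\|_2$ and $\Lambda$ is a Fourier multiplier proportional to $(c^2+|\omega|^2)^{s/2}$. Take smooth Littlewood–Paley multipliers $\psi_j$, $j\ge0$, with $\sum\psi_j^2=1$. For $g\in\mathcal H$ put
$$g_j=\psi_j^2g,\qquad G_l=\sum_{j\le l}g_j,\qquad\alpha_j=\|\psi_j\Lambda g\|_2,\qquad\text{so that }\sum\alpha_j^2=\|g\|^2 .$$
For $Q$ of level $l$ and side $r$ define
$$a_Q=r^{-\nu}\Big(|g-G_l|_{0,Q}+r^{k+2}|G_l|_{k+2,Q}+\sum_{i\le k+2}r^i|g_l|_{i,Q}\Big),$$
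$$b_Q=r^{-\nu}\sum_{i\le k+2}r^i|G_l|_{i,Q},\qquad m_Q=r^{-\nu}\min_{z\in\bar Q}\sum_{i\le k}r^i|\nabla^iG_l(z)| .$$
These measure the local roughness of $g$, its local size, and how nearly its first $k$ derivatives vanish together with it somewhere in $Q$.

The Sobolev inequality on cubes of side $2^{-\max(j,l)}$, with $\|\nabla^ng_j\|_2\lesssim2^{j(n-s)}\alpha_j$, gives
$$\Big(\sum_{Q\text{ of level }l}|g_j|_{i,Q}^2\Big)^{1/2}\lesssim2^{\max(j,l)p/2}\,2^{j(i-s)}\alpha_j .\tag{3}$$

**Lemma 1.** *(i) $\sum_Qa_Q^2\lesssim\|g\|^2$. (ii) If $\|\nabla^ie_l\|_2\le2^{l(i-s)}c_l$ for $i=0$ and $i=k+2$, then $\|\sum_le_l\|^2\lesssim\sum_lc_l^2$.*

*Proof.* By (3), the $\ell^2$ norm of the $a_Q$ of level $l$ is at most a constant times
$$\sum_{j>l}2^{-(j-l)\nu}\alpha_j+\sum_{j\le l}2^{-(l-j)(k+2-s)}\alpha_j .$$
For (ii), $\|\psi_j\Lambda e_l\|_2\lesssim\min\{2^{(j-l)s},2^{(l-j)(k+2-s)}\}c_l$. Since $k+2>s$, Young's inequality for sequences gives both claims. ∎

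**Lemma 2.** *For each $\eta>0$ there are $\tau_0,C_1>0$ with the following property. On the unit cube, let $G$ have derivatives of order at most $k+1$ bounded by $1$, and let $\sum_{i\le k}|\nabla^iG|\ge\eta$ everywhere. Let $F$ be smooth, with the derivatives of $F-G$ of order at most $k$ bounded by $\tau_0$. Then a dyadic cube of side $R$ contains at most $C_1(R/\delta)^{p-1}$ dyadic cubes of side $\delta$ that meet $\{|F|\le\tau_0\delta^k\}$.*

*Proof.* Split the unit cube into dyadic cubes $P$ of a small fixed side. We may assume that $\delta$ is smaller than this side. If the side and $\tau_0$ are small, there is $c'>\tau_0$ such that one of the following holds on each $P$:

- $|F|\ge c'$;
- for some $1\le n\le k$, $|\partial_v^nF|\ge c'$ for all unit vectors $v$ in a cap of radius $c'$.

Only the second case contributes. Choose boundedly many directions in the cap whose directional derivatives control all partial derivatives of each order up to $n$.

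On a chord of $P$ in a chosen direction $v$, each of $F,\partial_vF,\dots,\partial_v^{n-1}F$ has at most $n$ zeros. Call $x\in P$ *exceptional* if, on one of its chosen chords, it is within distance $\Delta$ of such a zero or of an endpoint. By Fubini's theorem, the exceptional points in a cube of side $R$ have volume $O(\Delta R^{p-1})$.

Suppose a function $h$ has no zero on $[-\Delta,\Delta]$ and $|h'|>0$ varies there by a factor at most $A$. Then on $[-\Delta/2,\Delta/2]$ we have $|h|\ge\frac\Delta2\min|h'|$, and $|h|$ varies by a factor at most $1+2A$. Apply this $n$ times, starting from the top derivative. At a nonexceptional point $x$ we obtain
$$|F(x)|\gtrsim\Delta^n,\qquad|\nabla^iF(x)|\lesssim\Delta^{-i}|F(x)|\quad(i<n).$$
Take $\Delta$ to be a large multiple of $\delta$. Taylor's formula then gives $|F|\ge|F(x)|/2>\tau_0\delta^k$ on the dyadic cube of side $\delta$ containing $x$. The cubes to be counted therefore consist of exceptional points, and the volume bound finishes the proof. ∎

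Call a finite family $\mathcal T$ of cubes *packed* if, for each $P\notin\mathcal T$, the maximal members $Q$ of $\mathcal T$ inside $P$ satisfy $\sum(r_Q/r_P)^\beta\le1$.

**Lemma 3 (screening).** *There are $\eta>0$ and numbers $W_J\to\infty$, depending only on the kernel and $\beta$, with the following property. Let $\mathcal T$ be packed, and let $g\in\mathcal H$ satisfy*
$$\|g\|^2+\sum_{Q\in\mathcal T:\ m_Q>\eta b_Q}b_Q^2\le E^2.\tag{4}$$
*Then there is a smooth $u:\mathbb R^p\to[0,1]$ that vanishes at every point lying in at least $J$ members of $\mathcal T$, and*
$$\|ug\|\le\|g\|+CE/W_J,\qquad\sup|g-ug|\le CE/W_J .$$

*Proof.* Call $Q\in\mathcal T$ *flat* if $b_Q>0$ and $a_Q,m_Q\le\eta b_Q$. By (4) and Lemma 1, the other members satisfy $\sum b_Q^2\lesssim E^2$.

**Step 1: flat cubes produce zeros.** Let $Q$ be flat of level $l$. Rescale $Q$ to side $1$, and let $G$ be the rescaled $G_l$ divided by $r_Q^\nu b_Q$. Let $z$ attain $m_Q$. Taylor's formula gives $1\lesssim\eta+|\nabla^{k+1}G(z)|$, so $\gamma:=|\nabla^{k+1}G(z)|\gtrsim1$ for small $\eta$.

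Choose a partial derivative $h$ of $G$ of order $k$ and a coordinate direction $e$ with $|\partial_eh(z)|=\gamma$. For small $\eta$, which we now fix, we have $|\partial_eh|\ge\gamma/2$ and $|\nabla h|\le3\gamma/2$ on $Q^*$, and $|h|\le2p\gamma$ on $Q$. Hence every line through $Q$ in direction $e$ contains a zero of $h$ in $Q^\circ$. In the original scale, the slope at this zero has absolute value $\gtrsim r_Q^{\nu-k-1}b_Q$.

**Step 2: Rolle's theorem.** Let $h=\sum h_n$ be a finite sum of smooth compactly supported functions on a line, and let $z_1<\dots<z_N$ be zeros of $h$. Choose zeros $z_i'$ of $h'$ with $z_i<z_i'<z_{i+1}$, where $z_{N+1}=\infty$. The inequality $(x-y)^2\le2\big|x|x|-y|y|\big|$ gives
$$\sum_i\big(h_n'(z_i)-h_n'(z_i')\big)^2\le4\int|h_n'h_n''| .$$
Therefore
$$\Big(\sum_ih'(z_i)^2\Big)^{1/2}\le2\sum_n\Big(\int|h_n'h_n''|\Big)^{1/2}.$$

Now let $\mathcal F$ be a family of flat cubes of level $L$. Suppose a finite sum $\sum F_n$, with $F_n\in C_c^\infty(\mathbb R^p)$, equals $G_L$ on $Q^\circ$ for each $Q\in\mathcal F$. Apply the last inequality to its partial derivatives of order $k$ on coordinate lines, and integrate over the lines. The lines through $Q$ have measure $r_Q^{p-1}$, and the $Q^\circ$ have bounded overlap. Step 1 and the Minkowski and Cauchy–Schwarz inequalities yield
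$$\Big(\sum_{Q\in\mathcal F}b_Q^2\Big)^{1/2}\lesssim2^{-L(k+3/2-s)}\sum_n\|\nabla^{k+1}F_n\|_2^{1/2}\|\nabla^{k+2}F_n\|_2^{1/2}.\tag{5}$$

**Step 3: a Hardy inequality.** Let $A_0$ be a large constant. For $Q\in\mathcal T$ let $Q^-$ be the smallest member of $\mathcal T$ strictly containing $Q$, and let $d$ be the difference of their levels. Define the *age* of $Q$ by
$$i(Q)=i(Q^-)+d\quad\text{if }Q^-\text{ exists and }d\le A_0\log_2(i(Q^-)+2).$$
Otherwise call $Q$ a *leader* and put $i(Q)=0$. Each $Q\in\mathcal T$ *follows* the smallest leader containing it, which is $i(Q)$ levels above it. With $w_Q=1/(i(Q)+1)$, we claim that
$$\mathcal S:=\sum_{Q\in\mathcal T}w_Q^2b_Q^2\lesssim E^2 .\tag{6}$$

Fix a leader $P$ of level $l$. For $n\ge1$ let $\mathcal C_n$ consist of the cubes of level $l+n$ that contain a follower of $P$. Let $\chi_n$ be its cutoff, and put $c_n^2=\sum_{q\in\mathcal C_n}a_q^2$ and $c_0=b_P$. Apply (5) to the flat followers of age $i$, using the sum
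$$\chi_PG_l+\sum_{n=1}^i\chi_ng_{l+n}.$$
The derivatives of order $j\le k+2$ of its $n$th term have $L^2$ norm $\lesssim2^{(l+n)(j-s)}c_n$. Since $k+3/2-s\ge0$, the right side of (5) is $\lesssim c_0+\dots+c_i$. Hardy's inequality for sequences then bounds $\sum w_Q^2b_Q^2$ over the flat followers of $P$ by $C\sum_nc_n^2$.

The families $\mathcal C_n$ of different leaders are disjoint, because the smallest member of $\mathcal T$ containing a cube of $\mathcal C_n$ follows $P$. Thus, with constants independent of $A_0$,
$$\mathcal S\lesssim E^2+\sum_{Q\text{ a flat leader}}b_Q^2.\tag{7}$$

Put $\varsigma=k+1-\nu$, so that $2\varsigma\ge p-1>\beta$. For a flat leader $Q$ of level $l$, Step 1 gives
$$b_Q\lesssim r_Q^{\varsigma}|G_l|_{k+1,Q}\le(r_Q/r_{Q^-})^\varsigma\,b_{Q^-}+\sum_{Q\subset P\subsetneq Q^-}(r_Q/r_P)^\varsigma a_P .$$
If $Q^-$ does not exist, omit the first term and sum over all $P\supset Q$.

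By Cauchy–Schwarz, the square of the last sum is $\lesssim\sum_P(r_Q/r_P)^\beta a_P^2$. Since $\mathcal T$ is packed, these bounds add up over $Q$ to $O(E^2)$.

Because $Q$ is a leader, the square of the first term is at most
$$(r_Q/r_{Q^-})^\beta\,(i(Q^-)+2)^{-A_0(2\varsigma-\beta)}\,b_{Q^-}^2 .$$
For $P\in\mathcal T$, packing applied to the children of $P$ gives $\sum_{Q:\,Q^-=P}(r_Q/r_P)^\beta\le2^{p-\beta}$. So the first terms contribute $O(2^{-A_0(2\varsigma-\beta)}\mathcal S)$ once $A_0(2\varsigma-\beta)\ge2$. For large $A_0$ this is absorbed into the left side of (7), which proves (6).

The $n$th largest member of $\mathcal T$ containing a given point has age at most $i_n$, where $i_1=0$ and $i_{n+1}=i_n+A_0\log_2(i_n+2)$. Since $i_n=O(n\log n)$,
$$W=W_J:=\sum_{n\le J}\frac1{i_n+1}\longrightarrow\infty .$$

**Step 4: the multiplier.** Fix a smooth $\Phi:\mathbb R\to[0,1]$ with $\Phi(0)=1$ and $\Phi=0$ on $[1,\infty)$. Put $u_{-1}=1$ and
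$$u_l=\Phi\Big(W^{-1}\sum_{Q\in\mathcal T\text{ of level}\le l}w_Q\chi_Q\Big),\qquad d_l=u_l-u_{l-1}.$$
Let $u$ be the common value of $u_l$ for large $l$. It vanishes where required. For $i\le k+2$,
$$|\nabla^iu_l|\lesssim\frac{2^{li}}W\quad(i\ge1),\qquad|\nabla^id_l|\lesssim\frac{2^{li}}W\sum_{Q\in\mathcal T\text{ of level }l}w_Q\mathbf 1_{Q^*}\quad(i\ge0).$$
Decompose
$$ug=\sum_ju_{j-1}g_j+\sum_ld_lG_l .$$
By Leibniz's rule, Lemma 1(ii) and (6), the second sum has norm $\lesssim E/W$.

For the first sum put $h_j=\psi_j\Lambda g$. Let $\Psi_j$ be the convolution kernel of $\Lambda^{-1}\psi_j$, so that $g_j=\Psi_j*h_j$. Since $\sum\psi_j^2=1$ and $0\le u_{j-1}\le1$,
$$\Big\|\sum_j\Psi_j*(u_{j-1}h_j)\Big\|^2=\Big\|\sum_j\psi_j(u_{j-1}h_j)\Big\|_2^2\le\sum_j\|h_j\|_2^2=\|g\|^2 .$$
The first sum differs from this function by $\sum_je_j$, where
$$e_j(x)=\int\Psi_j(x-y)\big(u_{j-1}(x)-u_{j-1}(y)\big)h_j(y)\,dy .$$
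By scaling, $\int|z|^n|\nabla^i\Psi_j(z)|\,dz\lesssim2^{j(i-n-s)}$ for $n=0,1$. Hence $\|\nabla^ie_j\|_2\lesssim2^{j(i-s)}\alpha_j/W$, and Lemma 1(ii) gives $\|\sum e_j\|\lesssim E/W$. This proves the norm bound.

Finally, $|1-u|\lesssim W^{-1}\sum w_Q\chi_Q$. On $Q^*$ we have $w_Q|g|\le r_Q^\nu w_Q(a_Q+b_Q)\lesssim r_Q^\nu E$. Summing over levels gives the uniform bound. ∎

## Appendix B. Proof of Theorem 1

Fix the stream, $t$ and $x$. It suffices to show that, for any $\theta\in(0,1)$, parameters independent of the stream, $t$ and $x$ ensure
$$\sum_{i\in\mathcal R}\big(g(x_i)-\ell_i^\top g(D)\big)^2\le\theta^2\|g\|^2\quad\text{for all }g\in\mathcal H,\tag{8}$$
$$v_{\mathcal R}(x)-v_t(x)\le\theta.\tag{9}$$

To see this, define $\hat{\mathcal L}$ as $\mathcal L$ with each $\phi_{x_i}$ replaced by $\sum_{z\in D}\ell_{i,z}\phi_z$. Formula (2) says that $\hat v_t=\min\hat{\mathcal L}$ and $\hat\mu_t=\sum\hat a_iy_i$, where $\hat a$ is the minimizer. By (8) and duality,
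$$\big|\mathcal L(a)^{1/2}-\hat{\mathcal L}(a)^{1/2}\big|\le\theta|a|\le\theta\min\{\mathcal L(a),\hat{\mathcal L}(a)\}^{1/2}.$$
So $\hat v_t$ and $\mathcal L(\hat a)$ both equal $v_{\mathcal R}+O(\theta)$, which is $v_t+O(\theta)$ by (9).

The vector $\hat a$ depends only on the inputs, so $\mathbb E(\hat\mu_t-\mu_t)^2=\mathcal L(\hat a)-v_t$. Both predictive variances are at least $1$. The Hellinger formula for Gaussians therefore gives
$$\mathbb E\,d_H^2\le\tfrac18\mathbb E(\hat\mu_t-\mu_t)^2+\tfrac12|\hat v_t-v_t|=O(\theta).$$

For Matérn kernels we obtain (9) from Lemma 3. It is enough to find a packed family $\mathcal T$ such that each discarded input lies in at least $J$ members, and
$$\sum_{Q\in\mathcal T:\ m_Q>\eta b_Q}b_Q^2\lesssim\mathcal E_{\mathcal R}(g)\quad\text{for all }g\in\mathcal H.\tag{10}$$
Indeed, let $g$ be the maximizer in (1) for $\mathcal R$. The function $ug$ vanishes at discarded inputs, and $|ug|\le|g|$ at retained ones. Using it in (1) for all $t$ samples gives $v_t(x)\ge v_{\mathcal R}(x)-C/W_J$.

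### Proof of Theorem 1, part 1

By Taylor's formula, the interpolation error on $q$ is $\lesssim r_q^\nu a_q$. At most $2^{1-2\nu n_0}r_q^{-2\nu}$ samples use the nodes of $q$. Lemma 1(i) gives (8) for large $n_0$.

Let $\mathcal T$ be the family of thick cubes at time $t$. It is packed because unlabelled cubes fail (T2). Labels are permanent, so each discarded input lies in at least $J$ members. It remains to prove (10).

For a full cube $q$, let $z_q$ minimize $|g|$ among the inputs assigned to $q$, and put $\tilde a_q=a_q+r_q^{-\nu}|g(z_q)|$. For other cubes put $\tilde a_q=a_q$. Each retained sample is assigned to exactly one cube, so
$$\sum_q\tilde a_q^2\lesssim\mathcal E_{\mathcal R}(g),\qquad|G_L(z_q)|\le r_q^\nu\tilde a_q\quad\text{for full }q\text{ of level }L.\tag{11}$$
If $k=0$, the thick cubes are exactly the full cubes. Then $m_Q\le\tilde a_Q$, and (10) follows.

Let $k\ge1$. Set $K=2C_1$, where $C_1$ is given by Lemma 2 for the $\eta$ of Lemma 3. Put $\lambda=(\beta-2(k-\nu))/3>0$. Fix a thick $Q$ of level $l$ with $m_Q>\eta b_Q$. For $q\subset Q$ write $\delta_q=r_q/r_Q$, and call $q$ *bad* if
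$$\tilde a_q>\tau\,b_Q\,\delta_q^{\,k-\nu+\lambda},$$
where $\tau\le\tau_0$ is a small constant.

*Few full cubes avoid the bad cubes.* Fix $L\ge l$. Let $\chi_j$ be the cutoff of the subcubes of $Q$ of level $j$ that are not bad, and put
$$F=G_l+\sum_{l<j\le L}\chi_jg_j .$$
Rescale $Q$ to the unit cube and divide by $r_Q^\nu b_Q$. Then $G_l$ satisfies the hypotheses on $G$ in Lemma 2. The derivatives of $F-G_l$ of order at most $k$ are $\lesssim\tau\sum_{j>l}2^{-(j-l)\lambda}$, hence at most $\tau_0$ for small $\tau$.

If a full $q\subset Q$ of level $L$ lies in no bad cube, then $F=G_L$ on $q$, and (11) gives $|F(z_q)|\le\tau_0\delta_q^k$. By Lemma 2,
$$\text{each }P\subset Q\text{ contains at most }\tfrac K2(2^Lr_P)^{p-1}\text{ such cubes.}\tag{12}$$

*Thick cubes contain many bad cubes.* We claim that if $P\subset Q$ is thick and no bad cube strictly contains $P$, then
$$\sum_{\text{bad }q\subset P}\delta_q^\beta\ge\tfrac12\delta_P^\beta .\tag{13}$$
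We use induction from smaller thick cubes to larger ones. We may assume that $P$ is not bad. Consider the moment when $P$ was labelled.

Suppose (T1) held. By (12), at least $\frac K2(2^Lr_P)^{p-1}$ of the cubes counted in (T1) lie in bad proper subcubes of $P$. A proper subcube $q$ contains at most $K(2^Lr_q)^{p-1}$ counted cubes: if it contains any, it was unlabelled and failed (T1). Hence $\sum_{\text{bad }q\subset P}(r_q/r_P)^{p-1}\ge1/2$. This implies (13), since $\beta<p-1$.

Suppose (T2) held, with maximal thick proper subcubes $P_i$. Apply the induction hypothesis to each $P_i$ that is not strictly inside a bad cube. Group the other $P_i$ by the largest bad cube $q$ containing them. Such a $q$ is a proper subcube of $P$ and was unlabelled, so $\delta_q^\beta\ge\sum_{P_i\subset q}\delta_{P_i}^\beta$. These contributions come from disjoint cubes and total at least $\frac12\sum_i\delta_{P_i}^\beta\ge\frac12\delta_P^\beta$. This proves (13).

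Take $P=Q$ in (13). Since $\beta=2(k-\nu+\lambda)+\lambda$, the definition of a bad cube gives
$$b_Q^2\le2\tau^{-2}\sum_{q\subset Q}(r_q/r_Q)^\lambda\tilde a_q^2 .$$
Summing over $Q$ and using (11) proves (10). ∎

### Proof of Theorem 1, part 2

For an interval $q$ of the grid put $e_q=\operatorname{osc}_q(g^{(k)})/k!$. Let $\langle\cdot,\cdot\rangle_q$ and $\|\cdot\|_q$ be the Euclidean inner product and norm over its retained inputs.

Suppose a polynomial $V$ of degree at most $k$ agrees with $g$ at $k+1$ distinct points of $\bar q$. Let $\pi$ be the monic polynomial whose roots are $k$ of these points. Rolle's theorem and the interpolation remainder formula give, on $q$,
$$|(g-V)^{(i)}|\le k!\,e_q\quad(i\le k),\qquad|g-V|\le|\pi|\,e_q\le e_q .\tag{14}$$
A new sample increases $h_q$ by at most $1$, so $h_q\le H+1$ at all times. By (14), the left side of (8) is at most $(H+1)\sum_qe_q^2$.

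Now let $q$ be closed, and let $V$ be the least squares fit to $g$ of degree at most $k$. Then $g-V$ has at least $k+1$ zeros in $\bar q$. Otherwise, its orthogonality to the polynomial with simple roots at its sign changes would force it to vanish at all retained inputs. More than $k$ of these are distinct because $h_q>0$, which is a contradiction. So (14) applies to $V$.

The monic orthogonal polynomials $\pi_0,\dots,\pi_k$ have their roots in $\bar q$. They satisfy $\|\pi_j\|_q^2\ge h_q\ge H$, as one sees by multiplying $\pi_j$ by $(x-z)^{k-j}$ with $z\in q$. Expanding $V=\sum_j\langle g,\pi_j\rangle_q\,\pi_j/\|\pi_j\|_q^2$ gives
$$\sup_q|g|\le(k+1)H^{-1/2}\|g\|_q+e_q,\qquad\max_{i\le k}\sup_q|g^{(i)}|\le C_k\big(H^{-1/2}\|g\|_q+e_q\big).\tag{15}$$

*Matérn kernel.* Here $k<\nu$. By (3),
$$\Big(\sum_qe_q^2\Big)^{1/2}\lesssim2^{-L/2}\sum_{j\le L}2^{j(k+1-s)}\alpha_j+\sum_{j>L}2^{j(k-\nu)}\alpha_j=o(1)\|g\|$$
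as $L\to\infty$, uniformly in $g$. Given $J$, take $H=2^{2\nu J}$. Then take $L\ge J$ so large that $(H+1)\sum e_q^2\le\theta^2\|g\|^2$. This gives (8).

Let $\mathcal T$ consist of the intervals of level less than $J$ that contain a closed interval. It is packed, and each discarded input lies in $J$ members. If $Q\in\mathcal T$ has level $l$ and contains the closed interval $q$, then (15) gives
$$m_Q\lesssim2^{l\nu}\big(H^{-1/2}\|g\|_q+e_q\big)+\sum_{i\le k}r_Q^{i-\nu}|g-G_l|_{i,Q}.$$
The first terms have square sum $\lesssim\mathcal E_{\mathcal R}(g)$, because $\sum_{l<J}2^{2l\nu}\lesssim H$. The second terms have square sum $\lesssim\|g\|^2$, by (3) and $k<\nu$. This proves (10).

*Gaussian kernel.* Take $L=0$. The spectral moments give $\sup|g^{(n)}|\le C^n\sqrt{n!}\,\|g\|$ for $n\ge1$. Hence $e_q\le\gamma_k\|g\|$, where $k^2\gamma_k\to0$. With $H=1/\gamma_k$, (8) holds for large $k$.

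If the single interval is not closed, nothing has been discarded. If it is closed, (15) applied to the maximizer in (1) gives $v_{\mathcal R}(x)^{1/2}\le(k+1)\sqrt{\gamma_k}+\gamma_k$. So (9) also holds for large $k$. ∎

## Appendix C. Proof of Theorem 2

Algorithm 2 has $2^L(k+1)$ nodes. In Algorithm 1, a cube that receives samples is $\mathcal X$ or a child of a full cube, and it contributes a bounded number of nodes. It therefore suffices to count full cubes.

**Part 1.** If $s\le3/2$, then $K=0$ and every full cube is thick. So no cube of level $J$ or more receives a sample.

**Part 2.** Fix $L$ and $t$. Let $N_j(P)$ count the cubes $q\subset P$ of level $L$ that became full by time $t$, in a round that began with fewer than $j$ thick cubes $Q$ satisfying $q\subset Q\subset P$. We claim that
$$N_j(P)\le c_j(2^Lr_P)^{p-1},\qquad c_0=0,\quad c_j=\frac{K+1+2c_{j-1}}{1-2^{\beta-p+1}} .$$
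We use induction on $j$ and, for fixed $j$, on the size of $P$. The claim is clear if $j=0$ or $P$ has level $L$. Otherwise split the counted cubes into three groups.

- *Those filled in a round that left $P$ unlabelled.* Consider the end of the last such round. Since (T1) fails, at most $K(2^Lr_P)^{p-1}$ of them lie outside the maximal thick proper subcubes $P_i$. Since (T2) fails, the rest number at most
$$\sum_ic_j(2^Lr_{P_i})^{p-1}\le2^{\beta-p+1}c_j(2^Lr_P)^{p-1}.$$
- *Those filled in the round that labelled $P$.* There is at most one.
- *Those filled later.* Each is counted by $N_{j-1}$ of a child of $P$, so there are at most $2c_{j-1}(2^Lr_P)^{p-1}$.

Adding the three bounds proves the claim.

By step 1 of the algorithm, $N_J(\mathcal X)$ counts all full cubes of level $L$. Each of them holds at least $2^{2\nu L}$ samples. The total number of full cubes is thus at most
$$\sum_{L\ge0}\min\big\{c_J2^{L(p-1)},\ t\,2^{-2\nu L}\big\}=O\big(t^{(p-1)/(2\nu+p-1)}\big).$$

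**Part 3.** By (T2), thick subcubes cover less than half the volume of any unlabelled cube. Suppose a cube $P$ of level less than $J$ is never labelled. Then, for each large $L$, at least half of its subcubes $q$ of level $L$ never lie in a thick subcube of $P$. At all times, at least half of such a $q$ consists of points lying in fewer than $J$ thick cubes. By the conditional Borel–Cantelli lemma, $q$ almost surely becomes full. For large $L$ this triggers (T1), a contradiction.

So almost surely every cube of level less than $J$ is eventually thick. From then on all samples are discarded. ∎

## Appendix D. Proof of Theorem 3

Write points as $(a,u)\in\mathbb R^{p-1}\times\mathbb R$, and translate so that $\mathcal X=[0,1)^{p-1}\times[-\frac12,\frac12)$. Let $f_e$ and $f_o$ be the even and odd parts of $f$ in $u$. They are independent, since the kernel is invariant under reflection. For both kernels in the theorem, the spectral density $S$ satisfies
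$$\sup_{\omega'}\int\omega_p^2\,S(\omega',\omega_p)\,d\omega_p<\infty.\tag{16}$$

Fix a smooth probability density $\chi$ with compact support in $(0,1)^{p-1}$, and put
$$\Theta_\delta=\delta^{-1}\int\chi(a)f_o(a,\delta)\,da .$$
In the spectral representation, $\Theta_\delta$ corresponds to $i\hat\chi(\omega')\sin(\delta\omega_p)/\delta$. By (16), it converges in mean square as $\delta\to0$ to a Gaussian variable $\Theta$ of variance $V\in(0,\infty)$. This is an averaged normal derivative.

Let $\gamma(x)=\mathbb E[\Theta f(x)]/V$. This function is odd in $u$, and (16) gives $|\gamma(a,u)|\lesssim|u|$. Since $\mathbb E[\Theta\Theta_\delta]\to V$, there is $x^*\in\mathcal X$ with $4c_0:=V\gamma(x^*)>0$. The process $\tilde f=f_o-\Theta\gamma$ is independent of $\Theta$.

**The stream.** Draw sites $a_1,\dots,a_N$ from $\chi$ and uniform signs $e_1,\dots,e_N$, all independently. First observe each $(a_j,0)$ exactly $n$ times. Then observe each $(a_j,e_j\delta)$ exactly $n$ times, where $\delta^2=\Gamma/(Nn)$ and $\Gamma$ is a large constant. Finally predict at $x^*$.

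Let $Y$ be the vector of responses in the first half. The site averages in the second half form the vector $W+\Theta v+\tilde v$, where
$$W_j=f_e(a_j,\delta)+(\text{mean noise at site }j),\qquad v_j=e_j\gamma(a_j,\delta),\qquad\tilde v_j=e_j\tilde f(a_j,\delta).$$
Let $\Sigma$ be the covariance of $W$ given the sites, and put $\mathcal V(\delta)=\mathbb E(f(0,\delta)-f(0,0))^2$. We shall show that the size at time $Nn$ is at least a constant times $N$, provided that $\delta$ is small and
$$n\mathcal V(\delta)\le1,\qquad\mathbb E\operatorname{tr}\Sigma^{-1}\le\vartheta Nn,\tag{17}$$
where $\vartheta$ is a small constant.

**Step 1: an accurate prediction is correlated with $\Theta$.** Let $\Delta_j$ be the second-half average minus the first-half average at site $j$. Put $\hat\Theta=(N\delta)^{-1}\sum_je_j\Delta_j$. Given $f$, the summands are i.i.d. and $\hat\Theta$ has mean $\Theta_\delta$. Hence
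$$\mathbb E(\hat\Theta-\Theta_\delta)^2\le\frac{\mathcal V(\delta)+2/n}{N\delta^2}\le\frac3\Gamma .$$
For small $\delta$ it follows that $\mathbb E\operatorname{Var}(\Theta\mid\text{data})\le4/\Gamma$. So the exact predictive mean satisfies
$$\mathbb E[\Theta\mu(x^*)]=\mathbb E\big[f(x^*)\,\mathbb E(\Theta\mid\text{data})\big]\ge4c_0-2\sqrt{\kappa(x^*,x^*)/\Gamma}\ge3c_0,$$
once $\Gamma$ is fixed large enough.

Let $F^*$ and $F$ be the means of the response at $x^*$, clipped to $[-T,T]$, under the exact and approximate predictions respectively. By conditional Jensen, $\|F^*-\mu(x^*)\|_2$ is at most the $L^2$ clipping error under the prior. So we can fix $T$ such that $\mathbb E[\Theta F^*]\ge2c_0$. Moreover $|F-F^*|\le2\sqrt2\,T\,d_H$. For an $\epsilon$-consistent method with $\epsilon\le\epsilon_0:=c_0/(2T\sqrt{2V})$, we obtain
$$\mathbb E[\Theta F]\ge c_0.\tag{18}$$

**Step 2: a small summary limits this correlation.** Let $\mathfrak m$ be the summary at time $Nn$, of size at most $m$. It is a function of $Y$, the sites and the seed. Let $U$ collect the sites, the signs, the seed, $\Theta$, $\tilde f$, and the deviations of the second-half responses from their site averages. Given the sites, $(Y,W)$ is a nondegenerate centered Gaussian vector, independent of the rest of $U$. Let $\mathsf s$ be minus the gradient in $W$ of its log density.

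Define $F_\tau$ by running the method with second-half averages $W+\tau\Theta v+\tilde v$. Then $F_1=F$, and $F_0$ is independent of $\Theta$. Differentiating the Gaussian density gives
$$\frac d{d\tau}\mathbb E[F_\tau\mid U]=\Theta\,\mathbb E[F_\tau\langle v,\mathsf s\rangle\mid U]=\Theta\,\mathbb E[F_\tau\langle v,\bar{\mathsf s}\rangle\mid U],$$
where $\bar{\mathsf s}=\mathbb E[\mathsf s\mid\mathfrak m,W,\text{sites},\text{seed}]$. The signs, $\Theta$, and the pair consisting of $\bar{\mathsf s}$ and the sites are mutually independent. Therefore
$$\mathbb E[\Theta F]\le TV\big(\mathbb E\langle v,\bar{\mathsf s}\rangle^2\big)^{1/2}\lesssim\delta\,\big(\mathbb E|\bar{\mathsf s}|^2\big)^{1/2}.\tag{19}$$

Condition on the sites and the seed. Let $Z$ be the standardized residual of $Y$ given $W$, a standard Gaussian vector independent of $W$. Then $\mathsf s=\Sigma^{-1}W-\mathbf GZ$ for a matrix $\mathbf G$ with
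$$\mathbf G\mathbf G^\top\preceq\operatorname{Cov}(\mathsf s)=\operatorname{Cov}(W\mid Y)^{-1}\preceq n\mathbf I .$$
Since $\mathbb E[Z\mid W]=0$,
$$\mathbb E|\bar{\mathsf s}|^2\le\operatorname{tr}\Sigma^{-1}+n\,\mathbb E\big|\mathbb E[Z\mid\mathfrak m,W]\big|^2 .$$

We claim that the last expectation is $O(m)$. Given also $W$, the summary is equivalent to $(\mathsf b,\Pi_{\mathsf b}Z)$. Here $\mathsf b$ takes at most $2^m$ values, and each $\Pi_b$ is an orthogonal projection of rank at most $m$. By Jensen's inequality,
$$\mathbb E|\Pi_{\mathsf b}Z|^2\le4\ln\sum_b\mathbb E\,e^{|\Pi_bZ|^2/4}\le6m\ln2 .$$
For the orthogonal component, recall that the mean of a standard Gaussian vector given an event of probability $\pi$ has squared norm at most $2\ln(1/\pi)$. For each fixed $b$, apply this to $(\mathbf I-\Pi_b)Z$ conditionally on $\Pi_bZ$, with $\pi_b=\mathbb P(\mathsf b=b\mid\Pi_bZ)$. By concavity, the total contribution is at most
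$$\sum_b\mathbb E[2\pi_b\ln(1/\pi_b)]\le\sum_b2\,\mathbb P(\mathsf b=b)\ln\frac1{\mathbb P(\mathsf b=b)}\le2m\ln2 .$$
This proves the claim.

Combining it with (17), (18) and (19) gives $c_0^2\lesssim\Gamma(\vartheta+m/N)$. For small $\vartheta$ we conclude that $m\gtrsim N$.

**Step 3: choice of $N$ and $n$.** Note first that $(\Sigma^{-1})_{jj}=1/\operatorname{Var}(W_j\mid W_i,\ i\ne j)\le n$.

*Matérn kernel.* For a small constant $\vartheta'$ and $h\to0$, take
$$N=\lfloor\vartheta'h^{1-p}\rfloor,\qquad n=\lceil h^{-2\nu}/\vartheta'\rceil .$$
Then $\delta\asymp h^{s-1/2}=o(h)$. We have $\mathcal V(\delta)\lesssim\delta^{2\nu'}$ for every $\nu'<\min(\nu,1)$. Also $\min(\nu,1)(s-\frac12)>\nu$, because $s>3/2$ and $p\ge2$. Hence $n\mathcal V(\delta)\to0$.

With probability $1-O(Nh^{p-1})$, no other site lies within distance $h$ of $a_j$. On this event take a bump $g$, even in $u$, that equals $1$ within distance $h/2$ of $(a_j,0)$ and vanishes beyond distance $h$. It can be chosen with $\|g\|^2\lesssim h^{-2\nu}$. By the reproducing property and Cauchy–Schwarz, every combination $\sum_ic_if_e(a_i,\delta)$ with $c_j=1$ has variance at least $\|g\|^{-2}$. Therefore
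$$\mathbb E\operatorname{tr}\Sigma^{-1}\lesssim N\big(h^{-2\nu}+nNh^{p-1}\big)\lesssim\vartheta'Nn,$$
and (17) holds. Since $Nn\asymp h^{-(2\nu+p-1)}$, for each large $t$ we can choose $h$ with $Nn\le t$ and $N\asymp t^{(p-1)/(2\nu+p-1)}$. This proves part 1.

*Gaussian kernel.* Here $n\mathcal V(\delta)\lesssim\Gamma/N$. Fix any large $N$ and let $n\to\infty$. Then $\delta\to0$, and $\Sigma$ tends to the kernel matrix of the points $(a_j,0)$, which is almost surely invertible. Dominated convergence gives $n^{-1}\mathbb E\operatorname{tr}\Sigma^{-1}\to0$, so (17) holds for large $n$. Since $N$ is arbitrary, part 2 follows. ∎
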